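# Beating Variance Reduction in Differentially Private Federated Learning Takes Exponential Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-level Differentially Private Federated Learning (DPFL) loses accuracy to clipping and noise, and many methods try to recover it with a better local optimizer. For $M$ clients in dimension $d$, let $\gamma=\sqrt{d\ln(1/\delta)}/(M\epsilon)$. The convergence theorem of DP-FedSAM gives gradient norm of order $\gamma^{1/2}$ and variance reduction gives $\gamma^{2/3}$, while the known lower bound is of order $\gamma$. We close this gap for federated protocols. For smoothness $L$, initial gap $\Delta$, gradient bound $B$ and heterogeneity $\sigma_g$ in an explicit range, the optimal gradient norm is
$$\Theta\Big(\min\big\{(L\Delta B\gamma^2)^{1/3},\ (L\Delta\sigma_g^2\gamma^2)^{1/4}\big\}\Big),$$
with no logarithmic gap. The lower bound assumes no oracle model. Each client knows its whole loss, all parties have unlimited computation, and a trusted server reads the uploads in the clear. We require only that the broadcasts be private and that the uploads total at most $e^{c_0d}$ bits.

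## 1. Introduction

In Federated Learning (FL), a server repeatedly broadcasts a model and collects updates computed on the clients' data. Every participant sees the broadcasts, so client-level differential privacy (DP) is imposed on their whole sequence [2]. The usual method clips the updates and perturbs their average. To reduce the resulting damage, several works change what clients compute between broadcasts [1, 3, 4]. DP-FedSAM, by Shi et al. [1], uses Sharpness Aware Minimization (SAM) for this purpose.

Consider $T$ rounds, $K$ local steps, $m$ sampled clients, clipping threshold $C$ and noise multiplier $\sigma$. Theorem 3 of [1] bounds a weighted average of squared gradient norms by a sum that contains the terms
$$\frac{L\Delta}{\sqrt{KT}}+\frac{L^2\sqrt T\sigma^2C^2d}{m^2\sqrt K}.$$
Take the usual calibration $\sigma^2\asymp(m/M)^2T\ln(1/\delta)/\epsilon^2$ and the threshold $C\asymp(B/L)\sqrt{K/T}$, at which clipping is inactive. The second term becomes $B^2\gamma^2\sqrt{KT}$, so the guaranteed gradient norm is at best of order $(L\Delta B^2\gamma^2)^{1/4}$. Variance reduction improves this to $(L\Delta B\gamma^2)^{1/3}$ [6–9].

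**Motivation.** These bounds leave open how much a local optimizer can contribute. The known lower bound $\Omega(B\gamma)$ [6] comes from convex losses. A lower bound for gradient oracles would not settle the matter either, since a client owns its loss and may inspect all of it. Moreover, a centralized exhaustive search does beat the exponent $2/3$ in low dimension [10]. This raises a question: *can any local computation, however expensive, improve on variance reduction in DPFL?*

We show that it cannot, unless the clients upload exponentially many bits.

**Contribution.** Our results have three parts.

**(i)** We raise the lower bound from order $\gamma$ to order $\gamma^{2/3}$ for all protocols with private broadcasts and subexponential uploads (Theorem 3). This is the main result. For polynomial communication and $\delta$ inverse polynomial in $M$, it needs only $d\gtrsim\log M$.

**(ii)** We give a convergence bound with an explicit clipping term (Theorem 2). It improves on the variance reduction rate when $\sigma_g$ is small, and it remains finite when $B=\infty$.

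**(iii)** We show that the two bounds agree up to a universal constant in $L,\Delta,B,\sigma_g,d,M,\epsilon$ and $\delta$ (Corollary 1).

## 2. Related work

**Client-level DPFL.** DP-FedAvg [2] has been refined by regularization and sparsification [3], by SAM [1], and by error feedback [4]. Private versions of SPIDER [5] attain the exponent $2/3$ in centralized [6, 7] and distributed [8, 9] settings. Lowy, Ullman and Wright [10] obtain $\tilde O(d^{1/6}\gamma)$ on bounded domains by a centralized exponential mechanism. Clipping bias of order variance divided by threshold is analyzed in [21].

**Lower bounds.** The stationarity lower bounds in [6, 9, 11] have the order of private mean estimation. Menart and Nikolov [12] study the gradient complexity of convex optimization with private oracles. Our proof draws on the following ideas:

- hard functions that must be solved stage by stage [13];
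- the embedding of a hidden path in a potential function [14, 15];
- the hiding of one informative item among many others, as in [16];
- fingerprinting and score attacks [17–19], with group privacy supplying the factor $\ln(1/\delta)$ as in [20].

The closest works are those of Arora et al. [6] and Murata and Suzuki [8]. The former argue informally that the exponent $2/3$ is a barrier for methods that privatize gradient queries. The latter attain it with a trusted server and curious clients, which is our threat model. Our algorithm is a small modification of theirs, and the upper bound $(L\Delta B\gamma^2)^{1/3}$ is due to these works and [7].

## 3. Preliminary

This section fixes the class of protocols and the privacy requirement.

### 3.1 Federated Learning

Client $i\in\{1,\dots,M\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The goal is a point at which $f=\frac1M\sum_if_i$ has a small gradient.

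**Definition 1 (Protocol).** A protocol has $T$ rounds. In round $t$, the server broadcasts $Y_t$, an arbitrary randomized function of everything it has seen. Client $i$ replies with $b$ bits, an arbitrary function of $f_i$ and the broadcasts so far. Finally the server outputs $\hat w$. All maps are measurable, and broadcasts may have any length.

Random seeds used by clients count as part of the broadcasts. Client sampling and privacy noise are carried out by the server, which may keep them secret.

At any finite precision, DP-FedSAM is such a protocol. Each client uploads its clipped update, rounded toward zero, and the server samples, averages and perturbs. The same holds for any other local optimizer and any $K$.

### 3.2 Differential Privacy

Two tuples of losses are *adjacent* if one is obtained from the other by replacing a single loss with zero.

**Definition 2 (Client-level DP).** Let $Y$ and $Y'$ denote the broadcasts and output of a protocol on two adjacent tuples. The protocol is $(\epsilon,\delta)$-private if $\Pr[Y\in O]\le e^\epsilon\Pr[Y'\in O]+\delta$ for all such tuples and all events $O$.

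Nothing is required of the uploads, and no accounting method is prescribed. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

## 4. Methodology

For the upper bound, we clip each gradient *before* taking differences. Clipping is nonexpansive, so the differences stay small. They also telescope, so the clipping bias does not accumulate. Put
$$\varsigma=3\gamma,\qquad\zeta=\varsigma C,\qquad P=1+\lfloor1/(4\varsigma^2T)\rfloor .$$

**Algorithm 1.** Set $w^0=0$. For $t=0,\dots,T-1$:

1. The server broadcasts $w^t$.
2. Client $i$ projects $\nabla f_i(w^t)$ onto the ball of radius $C$. It rounds each coordinate toward zero to a multiple of $\zeta/\sqrt d$ and uploads the result $u_i^t$. Let $\bar u^t=\frac1M\sum_iu_i^t$.
3. If $P$ divides $t$, the server sets
$$v^t=\bar u^t+\mathcal N\big(0,\ \varsigma^2C^2\lceil T/P\rceil I/d\big).$$
Otherwise it sets
$$v^t=v^{t-1}+\bar u^t-\bar u^{t-1}+\mathcal N\big(0,\ \varsigma^2T(L\|w^t-w^{t-1}\|+2\zeta)^2I/d\big).$$
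4. The server sets $w^{t+1}=w^t-v^t/(2L)$.

The output $\hat w$ is uniform on $w^0,\dots,w^{T-1}$. Each upload has $O(d\log M)$ bits.

For the lower bound, we build a narrow valley through $J$ hidden centers. Its approximate stationary points all lie at the last center. Each client's loss also contains exponentially many decoy centers, which are negligible in the average. At each true center, the clients hold noisy hints about the next one.

A client can report a true center only after the broadcasts have confined it to a set of exponentially small measure. By Gaussian isoperimetry, such broadcasts must correlate with the noise in the hints. One tracing attack adds these correlations over all $J$ stages, although the model has only $d$ coordinates.

## 5. Theoretical Analysis

We treat sensitivity, privacy and convergence in turn. The longer proofs are in Appendix A.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

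**Assumption 2 (Heterogeneity).** $\frac1M\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma_g^2$ for all $w$.

**Assumption 3 (Bounded gradient).** $\|\nabla f_i(w)\|\le B$ for all $i$ and $w$, where $B=\infty$ is allowed.

**Assumption 4 (Initial gap).** $f(0)-\inf f\le\Delta$.

These are the conditions of [1] when clients evaluate their own gradients exactly. Accuracy is required under all four. Privacy is required for all tuples satisfying Assumptions 1 and 3.

### 5.1 Sensitivity Analysis

**Lemma 1.** For fixed iterates, $\bar u^t$ has $\ell_2$ sensitivity at most $C/M$, and $\bar u^t-\bar u^{t-1}$ has $\ell_2$ sensitivity at most $(L\|w^t-w^{t-1}\|+2\zeta)/M$.

*Proof.* A zero loss uploads zero, and $\|u_i^t\|\le C$. Projection is nonexpansive, and rounding moves a vector by at most $\zeta$. ∎

### 5.2 Privacy Analysis

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-private.

*Proof.* We use three facts about zero-concentrated DP (zCDP) [22]. A Gaussian mechanism with sensitivity $S$ and coordinate variance $s^2$ is $S^2/(2s^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

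Let $\rho=d/(M\varsigma)^2=\epsilon^2/(9\ln(1/\delta))$. By Lemma 1, each of the two kinds of round costs at most $\rho/2$ in total, and $\rho+2\epsilon/3\le\epsilon$. ∎

### 5.3 Convergence Analysis

**Theorem 2 (Upper bound).** Let $\tau$ be the first $t<T$ with $\|\nabla f(w^t)\|>C$, and let $\tau=T$ if there is none. Under Assumptions 1–4, Algorithm 1 satisfies
$$\frac3{4T}\,\mathbb E\sum_{t<\tau}\|\nabla f(w^t)\|^2+\frac{2C^2}T\Pr[\tau<T]\le\mathcal E,$$
where
$$\mathcal E=\underbrace{\frac{4L\Delta}T}_{\text{Optimization}}+\underbrace{\frac{\sigma_g^4}{4C^2}\mathbf 1\{C<B\}}_{\text{Clipping}}+\underbrace{16C^2(\varsigma^2+\varsigma^4T^2)}_{\text{Noise}} .$$

**Remark 1.** If $C\ge B$, then $\tau=T$ and the bound concerns the unweighted average of squared gradient norms.

**Theorem 3 (Lower bound).** There are universal constants $c_0,c_1>0$ with the following property. Let $\delta\le1/M$ and $0<G\le B$, and put
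$$\gamma_0=\frac{\sqrt{d\ln(e/(M\delta))}}{M\epsilon},\qquad\alpha=(L\Delta G\gamma_0^2)^{1/3}.$$
Suppose that $8\gamma_0G^2\le L\Delta\le G^2$ and $G\alpha\le\sigma_g^2$. Then for every $(\epsilon,\delta)$-private protocol with $\ln(MTb/\delta)\le2c_0d$, there are losses satisfying Assumptions 1–4 on which
$$\Pr\big[\|\nabla f(\hat w)\|\ge c_1\alpha\big]\ge\tfrac12 .$$

**Corollary 1 (Optimal rate).** Let $e^{-c_0d}\le\delta\le M^{-2}$, and define
$$C_\star=\min\big\{B,\ \sigma_g^{3/2}(L\Delta\gamma^2)^{-1/4}\big\},$$
$$\alpha_\star=(L\Delta C_\star\gamma^2)^{1/3}=\min\big\{(L\Delta B\gamma^2)^{1/3},\ (L\Delta\sigma_g^2\gamma^2)^{1/4}\big\}.$$
Suppose that $A_0\gamma C_\star^2\le L\Delta\le C_\star^2$, where $A_0$ is a large universal constant.

- Algorithm 1 attains $\|\nabla f(\hat w)\|=O(\alpha_\star)$ with probability at least $2/3$, using $O(M^3d\log M)$ uploaded bits.
- Every $(\epsilon,\delta)$-private protocol with $MTb\le e^{c_0d}$ has $\|\nabla f(\hat w)\|=\Omega(\alpha_\star)$ with probability at least $1/2$ on some instance.

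**Remark 2.** Theorem 3 can always be applied with a smaller $\Delta$. So for any fixed positive, finite $L,\Delta,B,\sigma_g$, the optimal error is $\Theta(\gamma^{2/3})$ as $\gamma\to0$. SAM, sparsification and additional local steps cannot improve this worst-case order.

**Remark 3.** Some limit on communication is necessary. Suppose $L\Delta\le B^2$, and let $\alpha_0=B/(M\epsilon)$. Gradient flow from $0$ reaches gradient norm $\alpha_0$ within distance $\Delta/\alpha_0$. The ball of that radius has an $(\alpha_0/L)$-net of size $M^{O(d)}$.

If the clients upload their rounded gradients on this net, the exponential mechanism [23] with score $-\|\nabla f\|$ attains error $O(Bd\log M/(M\epsilon))$. For fixed constants, this is below $\gamma^{2/3}$ once $M\epsilon\gg d^2\log^3M$. In that regime, beating variance reduction takes $e^{\tilde\Theta(d)}$ bits.

## 6. Conclusion

We determined the optimal stationarity error of client-level DPFL, up to a universal constant, among protocols with unlimited computation and subexponential uploads. Two questions are not settled here. The dependence on the problem constants is matched only in the range of Corollary 1. The lower bound also uses the privacy of the broadcasts, so it does not cover centralized algorithms that protect only the final model.

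## Appendix A. Main Proof

### A.1 Preliminary Lemmas

Let $\mathcal N_D$ be the standard Gaussian measure on $\mathbb R^D$. For $\xi\sim\mathcal N_D$ we use the standard bounds
$$\Pr[\|\xi\|>2\sqrt D]\le e^{-D/2},\qquad\Pr[\|\xi\|^2\le D/2]\le e^{-D/16},\qquad\operatorname{Var}\|\xi\|\le1 .$$

The Gaussian isoperimetric inequality and the coarea formula [24] give, for smooth $\varrho\ge0$,
$$\int\|\nabla\varrho\|\,d\mathcal N_D\ge\int_0^\infty\mathcal I\big(\mathcal N_D\{\varrho>u\}\big)\,du. \tag{1}$$
Here $\mathcal I\ge0$ is the Gaussian isoperimetric function. It satisfies $\mathcal I(x)\ge c\,x\sqrt{\ln(1/x)}$ for $x\le1/2$, with $c>0$ universal.

**Lemma 2 (Decoys).** Let $\mu=\pi^{\otimes(R+1)}$ and $\mu^v=\delta_v\otimes\pi^{\otimes R}$. Let $E$ be a permutation-invariant event with $\mu(E)>0$, and put $\ell_E(v)=\mu^v(E)/\mu(E)$. Then
$$\int|\ell_E-1|\,d\pi\le\sqrt{\frac2R\ln\frac1{\mu(E)}} .$$

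*Proof.* Every coordinate of $\mu(\cdot\mid E)$ has law $\ell_E\pi$. Relative entropy with respect to a product measure is superadditive over coordinates. Hence $(R+1)\,\mathrm{KL}(\ell_E\pi\|\pi)\le\ln(1/\mu(E))$. Apply Pinsker's inequality. ∎

**Lemma 3 (Small sets give large scores).** Let $\theta,\xi_1,\dots,\xi_l$ be independent with law $\mathcal N_D$. For $a_h\in(0,1)$, put
$$X_h=a_h\theta+\sqrt{1-a_h^2}\,\xi_h,\qquad\Sigma=\sum_h\frac{a_h}{\sqrt{1-a_h^2}}\,\xi_h .$$
Let $Z$ be conditionally independent of $\theta$ given $X=(X_h)_h$. Let $\mathcal A(Z)$ be a set with $\mathcal N_D(\mathcal A(Z))\le\vartheta^2$, where $\vartheta\le1/2$. Then there is a function $\phi$ with $\|\phi\|\le1$ and
$$\mathbb E\langle\phi(Z,\theta),\Sigma\rangle\ge c\sqrt{\ln(1/\vartheta)}\,\big(\Pr[\theta\in\mathcal A(Z)]-\vartheta\big).$$

*Proof.* Let $\varrho_X$ and $\varrho_Z=\mathbb E[\varrho_X\mid Z]$ be the posterior densities of $\theta$ relative to $\mathcal N_D$. Viewing $\Sigma$ as a function of $(X,\theta)$, we have $\nabla\varrho_X=\varrho_X\Sigma$. The posterior given $X$ is Gaussian with a fixed covariance, so $\varrho_Z$ is smooth and $\nabla\varrho_Z=\mathbb E[\nabla\varrho_X\mid Z]$.

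Take $\phi=\nabla\varrho_Z/\|\nabla\varrho_Z\|$, with $0/0=0$. Then
$$\mathbb E\langle\phi,\Sigma\rangle=\mathbb E\int\|\nabla\varrho_Z\|\,d\mathcal N_D .$$
For $u\ge1/\vartheta$, Markov's inequality gives $\mathcal N_D\{\varrho_Z>u\}\le\vartheta$. By (1), the integral is at least
$$c\sqrt{\ln(1/\vartheta)}\int(\varrho_Z-1/\vartheta)_+\,d\mathcal N_D\ge c\sqrt{\ln(1/\vartheta)}\Big(\int_{\mathcal A(Z)}\varrho_Z\,d\mathcal N_D-\vartheta\Big).$$
Take expectations. ∎

**Lemma 4 (Privacy gives small scores).** Let $\xi=(\xi_1,\dots,\xi_J)\sim\mathcal N_D^{\otimes J}$ be independent of $(O,Y')$. Suppose that almost surely
$$\Pr[Y\in\cdot\mid O,\xi]\le e^\Lambda\Pr[Y'\in\cdot\mid O,\xi]+\delta',$$
where $\Lambda\ge1$ and $\delta'J\sqrt D\le3$. If $\|\phi_j\|\le1$ for all $j$, then
$$\mathbb E\sum_j\langle\phi_j(Y,O),\xi_j\rangle\le7\sqrt{J\Lambda}.$$

*Proof.* Call the sum $F$. With $Y'$ in place of $Y$, it is conditionally a centered Gaussian of variance at most $J$. Hence, for $u\ge0$,
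$$\Pr[F>u]\le\min\{1,e^{\Lambda-u^2/(2J)}\}+\delta' .$$
Also $F\le\sqrt J\|\xi\|$, so $\mathbb E(F-J\sqrt D)_+\le\sqrt J$. Integrating the tail over $[0,J\sqrt D]$ gives $\mathbb EF\le\sqrt{2J\Lambda}+\sqrt{\pi J/2}+3+\sqrt J$. ∎

**The valley.** Write a point as $(s,x_0,x_1,x_2,x_3)$, with a clock $s\in\mathbb R$ and four registers in $\mathbb R^D$. Register indices are read modulo $4$. We use the following functions.

- $\varphi$ is a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,\infty)$.
- $\lambda_j(s)=\cos^2(\pi(s-j)/2)$ for $|s-j|\le1$, and $\lambda_j(s)=0$ otherwise. The one exception is that $\lambda_0(s)=1$ for $s\le0$.
- $\Psi(0)=0$ and $\Psi'(r)=\min\{(r-2)_+,1\}$.
- $W(x;h)=\varphi(\|x\|/3)\,(14+\langle h,x\rangle-\|x\|^2/2)$.

For a center $y$, hints $h^\pm$ and a constant $\Gamma$, define
$$\begin{aligned}\Phi_j[y,h^+,h^-]={}&2\Gamma s\lambda_j(s)\,\varphi(10\|x_j-y\|)\\&+\varphi(|s-j|)\,\varphi(5\|x_j-y\|)\,\big(W(x_{j+1};h^+)+W(x_{j-1};h^-)\big),\\ \Phi_{\rm base}[y]={}&\Gamma s\,(1-2\lambda_0(s))+\Gamma\sum_{l=0}^3\Psi(\|x_l\|)-\varphi(|s|)\,W(x_1;y).\end{aligned}$$
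The function $\Phi_j$ is affine in $(h^+,h^-)$. It vanishes, with its gradient, unless $|s-j|<3/2$ and $\|x_j-y\|<0.3$.

**Lemma 5 (No early stationary points).** There is a universal $\Gamma$ with the following property. Let $\|y_j\|\le2$ and $\|h_j^\pm-y_j\|\le1/20$ for $0\le j\le J+1$. Then
$$H^\star=\Phi_{\rm base}[y_1]-\sum_{j=1}^J\Phi_j[y_j,h^+_{j+1},h^-_{j-1}]$$
satisfies $\|\nabla H^\star\|\ge1/20$ wherever $\|x_J-y_J\|\ge1/5$.

*Proof.* Call the terms containing $W$ *guides*. At most three stages have active guides at any point. So the gradient of their sum is bounded by a universal constant independent of $\Gamma$. Let $\Gamma$ exceed this constant by $1$.

Put $\psi_0=1$ and $\psi_j=\varphi(10\|x_j-y_j\|)$. Apart from the guides,
$$H^\star=\Gamma s\Big(1-2\sum_{j=0}^J\lambda_j\psi_j\Big)+\Gamma\sum_l\Psi(\|x_l\|).$$
Suppose that $\|\nabla H^\star\|<1/20$ at a point with $\|x_J-y_J\|\ge1/5$.

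If some $\|x_l\|\ge3$, the derivative along $x_l/\|x_l\|$ is at least $1$. So all registers have norm below $3$, and every factor $W$ is nonnegative. If $s\le0$, then $\partial_sH^\star\le-1$. If $s\ge J$, then $\psi_J=0$ gives $\partial_sH^\star\ge1$. Thus $s\in[j,j+1]$ for some $0\le j<J$.

Only stages $j-1,\dots,j+2$ can be active, and they involve the indices $j-2,\dots,j+3$. No other index in this range is congruent to $j$ or to $j+1$ modulo $4$.

Fix $l\in\{j,j+1\}$ with $l\ge1$, and suppose $\|x_l-y_l\|\ge1/10$. Differentiate $H^\star$ along $e=(x_l-y_l)/\|x_l-y_l\|$.

- The cutoffs centered at $y_l$ contribute nonnegative amounts, since $\varphi'\le0$, $s\ge0$ and $W\ge0$.
- The term $\Psi$ contributes a nonnegative amount, since $\langle x_l,x_l-y_l\rangle\ge0$ when $\|x_l\|\ge2$.
- Each guide $W(x_l;h)$ contributes its nonnegative weight times $\langle x_l-h,e\rangle\ge1/20$.

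Hence no guide acting on $x_l$ has weight $1$.

If $\psi_j>0$, the guide of stage $j$ on $x_{j+1}$ has weight $1$. Therefore $\|x_{j+1}-y_{j+1}\|<1/10$ and $\psi_{j+1}=1$. In the same way, $\psi_{j+1}>0$ implies $\psi_j=1$. So $\psi_j=\psi_{j+1}\in\{0,1\}$. Since $\lambda_j+\lambda_{j+1}=1$ on $[j,j+1]$, we obtain $|\partial_sH^\star|\ge1$, a contradiction. ∎

### A.2 Proof of the Upper Bound

*Proof of Theorem 2.* Write $\nabla^t=\nabla f(w^t)$. The differences telescope, so $v^t=\bar u^t+N^t$, where $N^t$ is the sum of the noise vectors from the last restart through round $t$.

Let $\beta=\frac{\sigma_g^2}{4C}\mathbf 1\{C<B\}$. We have $(x-C)_+\le x^2/(4C)$ and $\frac1M\sum_i\|\nabla f_i\|^2\le\|\nabla f\|^2+\sigma_g^2$. For $t<\tau$ it follows that
$$\|v^t-\nabla^t\|\le\tfrac14\|\nabla^t\|+\beta+\zeta+\|N^t\| .$$
Smoothness then gives
$$\begin{aligned}4L\big(f(w^{t+1})-f(w^t)\big)&\le-\|\nabla^t\|^2+\|v^t-\nabla^t\|^2-\tfrac12\|v^t\|^2\\&\le-\tfrac34\|\nabla^t\|^2-\tfrac12\|v^t\|^2+4\beta^2+4\zeta^2+4\|N^t\|^2.\end{aligned}\tag{2}$$

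The event $\{t<\tau\}$ is determined before the noise of round $t$ is drawn. So the noise vectors multiplied by these indicators are martingale differences. Outside restarts, the noise of round $t$ has conditional second moment at most $\varsigma^2T(\frac12\|v^{t-1}\|^2+8\zeta^2)$, and it enters at most $P-1$ of the sums $N^{t'}$. Since $(P-1)\varsigma^2T\le1/4$ and $\lceil T/P\rceil\le1+4\varsigma^2T^2$,
$$4\,\mathbb E\sum_{t<\tau}\|N^t\|^2\le4T\varsigma^2C^2(1+4\varsigma^2T^2)+\tfrac12\mathbb E\sum_{t<\tau}\|v^t\|^2+8T\zeta^2 .$$
Summing (2) over $t<\tau$ yields
$$4L\,\mathbb E[f(w^\tau)-\inf f]+\tfrac34\mathbb E\sum_{t<\tau}\|\nabla^t\|^2\le T\mathcal E .$$
On $\{\tau<T\}$, smoothness gives $4L(f(w^\tau)-\inf f)\ge2\|\nabla^\tau\|^2>2C^2$. ∎

### A.3 Proof of the Lower Bound

*Proof of Theorem 3.* We fix a small universal $a\le1/100$ at the end, and then choose $c_0$. The symbol $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in all parameters except $a$.

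**Step 1: Parameters.** Put $\Lambda=\ln(e/(M\delta))$ and $D=\lfloor(d-1)/4\rfloor$. The losses ignore any unused coordinates. Define
$$J=\Big\lfloor\Big(\frac{L\Delta}{G^2\gamma_0}\Big)^{2/3}\Big\rfloor,\qquad n=\Big\lfloor\sqrt{JD/\Lambda}\Big\rfloor,\qquad g=\lfloor\Lambda/\epsilon\rfloor,$$
$$\kappa=\frac M{ang},\qquad\vartheta=e^{-D/1000},\qquad R=\lceil\vartheta^{-16}\rceil .$$
The hypotheses give $M\ge8$ and $4\le J\le\gamma_0^{-2/3}\le M$. For small $c_0$ we also have $D\ge d/5$, $MTb\le\vartheta^{-1/4}$ and $1/n=o(1)$.

It follows that $\gamma_0\sqrt J/9\le ng/M\le\gamma_0\sqrt J\le1$. Consequently
$$\frac J\kappa\le\frac{L\Delta}{G^2}\le1,\qquad\frac{a\alpha}{13}\le\frac G\kappa\le a\alpha,\qquad\frac\kappa M=o(1). \tag{3}$$

**Step 2: The random instance.** Form $n$ groups of $g$ clients each, and call the remaining clients *idle*. For $0\le j\le J+1$ and $1\le r\le n$, draw $\theta_j,\omega_j,\xi_{r,j},\xi'_{r,j}$ independently from $\mathcal N_D$. Call these the *path variables*. With $\bar a=\sqrt{1-a^2}$, set
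$$\nu_j=\bar a\theta_j+a\omega_j,\qquad z^+_{r,j}=a\theta_j+\bar a\xi_{r,j},\qquad z^-_{r,j}=a\nu_j+\bar a\xi'_{r,j}.$$

At stage $j\in\{1,\dots,J\}$, the *true record* of a client in group $r$ is $(\nu_j,z^+_{r,j+1},z^-_{r,j-1})$. That of an idle client is $(\nu_j,0,0)$. The *suffix* $S_{i,j}$ lists the true records of client $i$ at stages $j,\dots,J$. Let $\pi_{i,j}$ be its law.

For each $j\in\{2,\dots,J-1\}$, client $i$ also receives $R$ *decoy suffixes*, drawn from $\pi_{i,j}$ independently of everything else. Define
$$H_i=\Phi_{\rm base}\Big[\frac{\nu_1}{\sqrt D}\Big]-\sum_{j=1}^J\ \sum_{(\nu,z^+,z^-)}\Phi_j\Big[\frac\nu{\sqrt D},\frac{\kappa z^+}{\sqrt D},\frac{\kappa z^-}{\sqrt D}\Big].$$
The inner sum runs over all true and decoy records of client $i$ at stage $j$.

Call a client *regular* if all vectors in its records have norm at most $2\sqrt D$, and its centers within each stage are at least $\sqrt D$ apart. At most three records of such a client are active at any point. Since $J\le\kappa$, there is a universal $A$ such that $H_i$ is $A\kappa$-Lipschitz and $A\kappa$-smooth. Each record's term is also at most $A\kappa$ in absolute value and gradient norm.

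For a large universal $A_1$, set
$$f_i(w)=\frac{G^2}{A_1L\kappa}\,H_i(Lw/G)$$
for regular clients, and $f_i=0$ otherwise. Assumptions 1 and 3 then hold for every realization.

Call the instance *good* if the following three conditions hold.

1. All $\nu_j$ and all vectors in all records have norm at most $2\sqrt D$.
2. In each stage, the true center and the decoy centers of all clients are pairwise at least $\sqrt D$ apart.
3. Each $h_j^\pm:=\frac1{an\sqrt D}\sum_rz^\pm_{r,j}$ is within $1/20$ of $y_j:=\nu_j/\sqrt D$.

Each stage has at most $MJR$ distinct centers, and they are independent standard Gaussians. The vector $\sqrt D(h_j^\pm-y_j)$ is an isotropic centered Gaussian with coordinate variance at most $2a^2+1/(a^2n)\le3\cdot10^{-4}$. A union bound shows that the instance fails to be good with probability $O(J^3M^2R^2e^{-D/16})=o(1)$.

On a good instance, the true records average to the function $H^\star$ of Lemma 5. At most three decoy records, over all clients, are active at any point. So $\bar H=\frac1M\sum_iH_i$ differs from $H^\star$ by at most $3A\kappa/M\le1/40$, both in value and in gradient. In particular $\bar H(0)-\inf\bar H=O(J)$, and (3) gives Assumption 4.

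At any point, all but at most $ng+3$ clients have the same gradient. The variance of the $\nabla f_i$ is therefore
$$O\Big(\frac{G^2ng}{A_1^2M}\Big)=O\Big(\frac{G^2}{A_1^2a\kappa}\Big)=O\Big(\frac{G\alpha}{A_1^2}\Big),$$
which gives Assumption 2.

Let $\mathbb P$ be the joint law of the instance and the run. Let $\mathcal S$ be the event that register $x_J$ of $L\hat w/G$ is within $1/5$ of $y_J$. On a good instance and outside $\mathcal S$, Lemma 5 and (3) give
$$\|\nabla f(\hat w)\|\ge\frac G{40A_1\kappa}\ge\frac{a\alpha}{520A_1}.$$
It thus suffices to prove $\mathbb P(\mathcal S)\le1/4$. The theorem then follows by averaging over good instances.

**Step 3: Removing a suffix.** Fix $j\in\{2,\dots,J-1\}$. Define a second experiment $\mathbb Q_j$ with the same path variables. In it, each loss is built with one more independent decoy in place of $S_{i,j}$.

Fix a client $i$ and write $\pi=\pi_{i,j}$. In both experiments, its loss is a symmetric function of an array of $R+1$ suffixes starting at stage $j$, together with its other records $o_i$. Given the path variables and all $o_i$, the arrays are independent across clients. In the notation of Lemma 2, the array has law $\mu^{S_{i,j}}$ under $\mathbb P$ and law $\mu$ under $\mathbb Q_j$.

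The *view* $V=V_{i,t}$ consists of $i$, $t$, $o_i$, the broadcasts through round $t$, and the client's uploads before round $t$. Let $E$ be the set of arrays consistent with those uploads. Let $E_u\subseteq E$ consist of the arrays that upload $u$ in round $t$. Both sets are permutation invariant. Put
$$q(u)=\frac{\mu(E_u)}{\mu(E)},\qquad p^v(u)=\frac{\mu^v(E_u)}{\mu^v(E)},\qquad\mathcal B(V)=\{v:\mathrm{TV}(p^v,q)>\vartheta\}.$$
When a denominator vanishes, use the uniform distribution.

Let $Z_j$ be the view at the lexicographically first pair $(t,i)$ with $S_{i,j}\in\mathcal B(V_{i,t})$. Put $Z_j=\bot$ if there is no such pair.

Condition on the path variables and all $o_i$. The likelihood of a transcript is a product of one factor for the server and one factor for each client. Given the transcript so far, the next broadcast therefore has the same law in both experiments. The next uploads are independent, with laws $p^{S_{i,j}}$ under $\mathbb P$ and $q$ under $\mathbb Q_j$.

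Couple the uploads maximally, round by round, until $Z_j$ is determined. This gives a coupling with identical path variables such that
$$\text{with probability at least }1-MT\vartheta,\ Z_j\text{ agrees, and }\hat w\text{ agrees if }Z_j=\bot. \tag{4}$$

Under $\mathbb Q_j$ the output is independent of $\nu_J$. A ball has the largest Gaussian measure when it is centered at the origin, so $\mathbb Q_j(\mathcal S)\le e^{-D/16}$. Hence
$$\mathbb Q_j(Z_j\ne\bot)\ge\mathbb P(\mathcal S)-o(1). \tag{5}$$

**Step 4: The view $Z_j$ confines $\theta_j$ to a small set.** Work under $\mathbb Q_j$ and fix $(i,t)$. For $\pi$-almost every $v$ we have $\ell_E(v)p^v(u)=q(u)\ell_{E_u}(v)$, where the right side is read as zero if $q(u)=0$. Thus
$$2\,\mathrm{TV}(p^v,q)\le|\ell_E(v)-1|+\sum_uq(u)\,|\ell_{E_u}(v)-1| .$$

The number $\mu(E)$ is the product of the conditional probabilities of the client's earlier uploads. Each upload has conditional entropy at most $b$. So both $\ln(1/\mu(E))$ and $\sum_uq(u)\ln(1/\mu(E_u))$ have expectation at most $Tb$. Lemma 2 and the inequalities of Jensen and Markov give
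$$\mathbb E\,\pi(\mathcal B(V))\le\vartheta^{-1}\sqrt{2Tb/R}\le\vartheta^6 .$$

Let $\pi(\cdot\mid\theta)$ be the law of $S_{i,j}$ given $\theta_j=\theta$, and put
$$\mathcal A'(V)=\{\theta:\pi(\mathcal B(V)\mid\theta)>\vartheta^3\}.$$
Then $\mathbb E\,\mathcal N_D(\mathcal A'(V))\le\vartheta^3$. Let $\mathcal A(V)=\mathcal A'(V)$ if this set has measure at most $\vartheta^2$, and $\mathcal A(V)=\emptyset$ otherwise. The second case has probability at most $\vartheta$. Also put $\mathcal A(\bot)=\emptyset$.

Given $(\theta_j,\nu_{j-1})$, the suffix $S_{i,j}$ is independent of $V$. It depends on $\nu_{j-1}$ only through the hint $z^-_{r,j-1}$, and not at all if the client is idle. Its conditional density relative to $\pi(\cdot\mid\theta_j)$ is the likelihood ratio of that hint. The mean square of this ratio under the product law is at most $(1-a^2)^{-D}\le1/\vartheta$. By Cauchy–Schwarz,
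$$\mathbb Q_j\big(S_{i,j}\in\mathcal B(V),\ \theta_j\notin\mathcal A'(V)\big)\le\sqrt{\vartheta^3/\vartheta}=\vartheta .$$
A union bound over $(i,t)$, together with (5), yields
$$\mathbb Q_j\big(\theta_j\in\mathcal A(Z_j)\big)\ge\mathbb P(\mathcal S)-o(1). \tag{6}$$

**Step 5: Every stage produces a correlation.** Under $\mathbb Q_j$, the variable $Z_j$ depends on $\theta_j$ only through $z^+_{1,j},\dots,z^+_{n,j}$ and $\nu_j$. By Lemma 3 and (6), there is a function $\phi_j$ with $\|\phi_j\|\le1$ and
$$\mathbb E_{\mathbb Q_j}\Big\langle\phi_j(Z_j,\theta_j),\ \frac a{\bar a}\sum_r\xi_{r,j}+\frac{\bar a}a\,\omega_j\Big\rangle\ge c_2\sqrt D\,\big(\mathbb P(\mathcal S)-o(1)\big),$$
where $c_2=c/\sqrt{1000}$ does not depend on $a$.

Under $\mathbb Q_j$, the vector $\omega_j$ is independent of $\theta_j$ and all the views jointly. So $\phi_j(Z_j,\theta_j)$ is selected from a family of $MT+1$ vectors in the unit ball that is independent of $\omega_j$. The Gaussian maximal inequality gives
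$$\mathbb E_{\mathbb Q_j}\langle\phi_j,\omega_j\rangle\le\sqrt{2\ln(MT+1)}=o(1)\sqrt D .$$

By (4) and Cauchy–Schwarz, passing from $\mathbb Q_j$ to $\mathbb P$ changes $\mathbb E\langle\phi_j,\sum_r\xi_{r,j}\rangle$ by at most $2\sqrt{nD\cdot MT\vartheta}=o(1)\sqrt D$. Therefore
$$\frac a{\bar a}\,\mathbb E_{\mathbb P}\sum_r\langle\phi_j(Z_j,\theta_j),\xi_{r,j}\rangle\ge c_2\sqrt D\,\big(\mathbb P(\mathcal S)-o(1)\big). \tag{7}$$

**Step 6: Privacy bounds the sum over stages.** Work under $\mathbb P$. Define $Z_j^{-r}$ as $Z_j$, but ignoring the clients of group $r$. For each $j$, it differs from $Z_j$ for at most one $r$. Hence
$$\sum_r\langle\phi_j(Z_j,\theta_j),\xi_{r,j}\rangle\le\sum_r\langle\phi_j(Z_j^{-r},\theta_j),\xi_{r,j}\rangle+2\max_r\|\xi_{r,j}\|. \tag{8}$$
The maximum has expectation at most $\sqrt D+\sqrt{2\ln n}\le2\sqrt D$.

Fix $r$. Let $O$ consist of all decoys and all path variables except $(\xi_{r,j})_{j=1}^J$. The records and losses of clients outside group $r$ are functions of $O$. Their uploads can be recomputed from $O$ and the broadcasts $Y$. So $\phi_j(Z_j^{-r},\theta_j)$ is a function of $(Y,O)$.

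Let $Y'$ be the broadcasts when the $g$ losses of group $r$ are replaced by zero. Then $(Y',O)$ is independent of $(\xi_{r,j})_{j=1}^J$. Applying Definition 2 a total of $g$ times gives the hypothesis of Lemma 4, because $g\epsilon\le\Lambda$ and
$$\delta'=\delta\,\frac{e^{g\epsilon}-1}{e^\epsilon-1}\le\frac e{M\epsilon},\qquad\delta'J\sqrt D\le eJ\gamma_0\le3 .$$

Apply Lemma 4 to each group, with $\phi_1=\phi_J=0$. Sum (7) and (8) over the $J-2\ge J/2$ stages. Since $n\le\sqrt{JD/\Lambda}$,
$$\frac{c_2}2J\sqrt D\,\big(\mathbb P(\mathcal S)-o(1)\big)\le2a\big(7n\sqrt{J\Lambda}+4J\sqrt D\big)\le22aJ\sqrt D .$$
Thus $\mathbb P(\mathcal S)\le44a/c_2+o(1)$. Choosing $a$ and then $c_0$ small enough makes this at most $1/4$. ∎

### A.4 Proof of the Optimal Rate

*Proof of Corollary 1.* The hypotheses give $\gamma\le1/A_0$, and hence $M\ge3$. Since $\delta\le M^{-2}$, we have $\gamma/\sqrt2\le\gamma_0\le\gamma$. The definition of $C_\star$ gives $C_\star\alpha_\star\le\sigma_g^2$, with equality if $C_\star<B$. The lower bound is therefore Theorem 3 with $G=C_\star$.

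For the upper bound, take $C=A_2C_\star$ and $T=\lceil L\Delta/(A_2\alpha_\star^2)\rceil$, where $A_2$ is a large universal constant. The hypotheses imply
$$C_\star\gamma\le\alpha_\star\le C_\star,\qquad\frac{\gamma^2L\Delta}{\alpha_\star^2}=\frac{\alpha_\star}{C_\star},\qquad\gamma^4\Big(\frac{L\Delta}{\alpha_\star^2}\Big)^3=\frac{L\Delta}{C_\star^2}\le1 .$$
Substituting into Theorem 2 gives
$$\mathcal E=O(A_2^2\alpha_\star^2),\qquad\Pr[\tau<T]\le\frac{T\mathcal E}{2C^2}=O(1/A_2+\gamma^2).$$
The last quantity is at most $1/6$ when $A_0$ and $A_2$ are large.

By Markov's inequality, the probability that the output index is below $\tau$ and $\|\nabla f(\hat w)\|^2>8\mathcal E$ is at most $1/6$. So $\|\nabla f(\hat w)\|=O(\alpha_\star)$ with probability at least $2/3$. Finally, $T\le1+\gamma^{-4/3}=O(M^2)$, which gives the stated number of bits. ∎
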